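\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Sharp Iteration Complexity of Proximal Linearized Riemannian ADMM for Non-convex Pose Graph Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pose graph optimization recovers $n$ robot poses from noisy relative measurements. Chen, Cui, Han and Qi solve its unit quaternion model by a proximal linearized Riemannian ADMM, called PieADMM, and show that a bounded run finds an $\epsilon$-stationary solution in $O(1/\epsilon^2)$ iterations. For the same algorithm under the same conditions, we prove the bound $O(1/\epsilon)$, with an explicit constant that is uniform over bounded measurements. We also give parameters for which no boundedness assumption is needed. Our constant contains a factor $2^{O(n)}$. We show that both this growth and the order $1/\epsilon$ are unavoidable: there are instances of bounded degree on which every admissible choice of parameters needs $\Omega(\min\{\epsilon^{-2},3^{n/14}\epsilon^{-1}\})$ iterations. Finally, under isotropic Gaussian and von Mises-Fisher noise of any positive level, the complexity is $O(\log(1/\epsilon))$ with probability one, from every initial point.
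\end{abstract}

\section{Introduction}
In graph-based simultaneous localization and mapping (SLAM), the poses of a robot are the vertices of a graph, and each edge carries a noisy measurement of a relative pose. Pose graph optimization (PGO) asks for the poses that fit these measurements best. The rotation constraints make the problem non-convex, so local solvers are usually compared by the number of iterations they need to reach an $\epsilon$-stationary solution.

Chen, Cui, Han and Qi \cite{chen} model the rotations by unit quaternions and propose PieADMM, a splitting method with closed-form subproblems and parallel rotation updates. Their main theorem gives the complexity $O(1/\epsilon^2)$. Its proof assumes bounded iterates, and it chooses the penalty from Lipschitz constants on a set containing those iterates, although the iterates depend on the penalty. This paper removes the assumption and determines the worst-case complexity of the method.

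\subsection{Literature Review}
Table \ref{tab} collects the closest results. For ADMM on manifolds, the order $\epsilon^{-2}$ was obtained by Zhang, Ma and Zhang \cite{zhang}. Si, Deng and Huang \cite{si} recently reached it for a class of nonsmooth problems. Smaller exponents are known for methods that use more derivatives: $3/2$ for cubic regularization on manifolds \cite{agarwal}, $1+1/p$ for methods of order $p$ \cite{gutman}, and $4/3$, up to logarithms, for a Euclidean Newton-type method \cite{he}. These bounds have no explicit dependence on the dimension, and all their exponents exceed one. For synchronization problems, global optimality or linear contraction is known when the noise is small \cite{rosen,zhu,zhao}.

A second line of work uses the Kurdyka-\L{}ojasiewicz (KL) inequality. It shows that bounded descent sequences have finite length \cite{attouch}, and it has been applied to ADMM in \cite{wang,yuan}. For one fixed run, this technique gives a bound $O(1/\epsilon)$ with an unspecified constant. Josz \cite{josz} made the length bound uniform over bounded sets of initial points, for the gradient method with small enough steps on a fixed definable function. In continuous time, D'Acunto and Kurdyka \cite{dacunto} bounded the length of polynomial gradient trajectories explicitly. They compare a trajectory with the \emph{talweg}, the curve on which the gradient is smallest within each level set; see also \cite{bolte}. Our upper bound carries their idea over to a discrete primal-dual method with infeasible iterates.

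Exponentially long valleys are familiar from Nesterov's Chebyshev-Rosenbrock function \cite{jarre}. To build one inside the PGO model, we multiply angles by crossed parallelograms, an idea due to Kempe \cite{kempe}. Such linkages have degenerate positions, which have to be removed \cite{kapovich}. Our construction stays nondegenerate through a full turn.

\begin{table}[ht]
\centering\small
\caption{Bounds for finding an $\epsilon$-stationary solution.}\label{tab}
\begin{tabular}{llll}
\toprule
Paper & Method & Bound & Constant\\
\midrule
Zhang et al.\ \cite{zhang}, Si et al.\ \cite{si} & Riemannian ADMM & $O(\epsilon^{-2})$ & explicit\\
Chen et al.\ \cite{chen} & PieADMM & $O(\epsilon^{-2})$ & explicit for a bounded run\\
Josz \cite{josz} & gradient method & $o(\epsilon^{-1})$ & depends on the function\\
Theorem \ref{thm-main} & PieADMM & $2^{O(n)}\epsilon^{-1}$ & explicit\\
Theorem \ref{thm-log} & PieADMM & $O(\log\epsilon^{-1})$ a.s. & depends on the data\\
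Theorem \ref{thm-lower} & PieADMM & $\Omega(\min\{\epsilon^{-2},3^{n/14}\epsilon^{-1}\})$ & absolute\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
We keep the model, the algorithm and the stationarity measure of \cite{chen}, and prove the following.
\begin{enumerate}
\item[(i)] Under the conditions of \cite{chen}, the whole sequence converges, and all but $O(1/\epsilon)$ iterates are $\epsilon$-stationary. The constant is explicit and involves no KL constant or exponent.
\item[(ii)] Parameters computed from the data and the initial point guarantee these conditions, including boundedness.
\item[(iii)] On normalized instances of bounded degree, the worst-case complexity is $\min\{\epsilon^{-2},2^{\Theta(n)}\epsilon^{-1}\}$ up to a polynomial factor in $n$. In particular it is $\Theta(1/\epsilon)$ for each fixed $n\ge2$.
\item[(iv)] Under the noise model of \cite{chen} with isotropic covariance, PieADMM almost surely converges linearly from every initial point.
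\end{enumerate}
The bound in (i) is smaller than the bound in \cite{chen} only when $\epsilon$ is exponentially small in $n$. By (iii), this restriction belongs to the algorithm and cannot be removed by another analysis.

Sections \ref{sec-pre}--\ref{sec-alg} fix the notation, the model and the algorithm. Section \ref{sec-conv} proves the upper bounds, and Section \ref{sec-lower} proves the lower bound.

\section{Notation and preliminaries}\label{sec-pre}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|x\|_H^2=\langle x,Hx\rangle$ for $H\succeq0$. The smallest eigenvalue of $H$ is $\sigma_{\min}(H)$.

\subsection{Quaternion and pose}
We identify quaternions with $\R^4$, vectors in $\R^3$ with purely imaginary quaternions, and $\mathbb C$ with the span of $1$ and $\ii$. The conjugate of $p$ is $p^*$. We have $\|pq\|=\|p\|\|q\|$, $\langle p,q\rangle=\re(p^*q)$ and $\langle pa,q\rangle=\langle p,qa^*\rangle$. The unit quaternions form a sphere $\U$, and $p\in\U$ defines the rotation $R(p)t=ptp^*$. The orthogonal projection onto the tangent space of $\U$ or $\U^n$ at $p$ is denoted by $\Proj_p$, and the Riemannian gradient by $\grad$. For $p\in\U$,
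\begin{equation}\label{eq-proj}
\|\Proj_p a\|=\|\im(p^*a)\|.
\end{equation}

\subsection{Tools from geometry}
We use the following classical facts; see \cite{bcr,federer,gp}.
\begin{enumerate}
\item[(T1)] (Sard) Almost every value of a smooth map is regular. If $J(x,a)$ is a smooth submersion on an open subset of a product of manifolds, then $0$ is a regular value of $J(\cdot,a)$ for almost every $a$.
\item[(T2)] (B\'ezout) A system of $k$ polynomial equations in $k$ unknowns, of degrees at most $d_1,\dots,d_k$, has at most $d_1\cdots d_k$ solutions with invertible Jacobian.
\item[(T3)] (Area formula) If $\phi$ is a smooth function on a one-dimensional manifold $\Gamma$ and $\chi\ge0$ is continuous, then $\int_\Gamma\chi\,|d\phi|=\int_\R\sum_{z\in\phi^{-1}(v)}\chi(z)\,dv$.
\item[(T4)] A semialgebraic map does not increase dimension, and it preserves dimension if its fibers are finite.
\end{enumerate}

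\section{The Augmented Unit Quaternion Model}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without self-loops, with $n$ vertices and $m\ge1$ edges. Each vertex meets at most $d$ edges. The edge $(i,j)$ carries a measurement $(q_{ij},t_{ij})\in\U\times\R^3$. Given $4\times4$ matrices $\Sigma_1,\Sigma_2\succeq0$, define for $w=(p,q,t)\in\R^{4n}\times\R^{4n}\times\R^{3n}$
\[
f(w)=\sum_{(i,j)\in\mathcal E}\|t_j-t_i-q_it_{ij}p_i^*\|_{\Sigma_1}^2,\qquad
g(w)=\sum_{(i,j)\in\mathcal E}\|p_j^*q_iq_{ij}-1\|_{\Sigma_2}^2,\qquad h=f+g.
\]
The model of \cite{chen} is
\begin{equation}\label{eq-model}
\min\ h(p,q,t)\quad\text{s.t.}\quad p=q,\ p\in\U^n .
\end{equation}
Equivalently, it minimizes $F(x)=h(p,p,t)$ over $x=(p,t)\in\mathcal M=\U^n\times\R^{3n}$. The function $F$ is a polynomial of degree at most four, and we put $F_*=\inf_{\mathcal M}F\ge0$. The function $h$ is a convex quadratic in each of $p$, $q$ and $t$ separately. Its Hessian in $q$ is block diagonal and depends only on $p$.

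\section{Proximal Linearized Riemannian ADMM}\label{sec-alg}
Let $\mathcal L_\beta(w,\lambda)=h(w)-\langle\lambda,p-q\rangle+\frac\beta2\|p-q\|^2$. Let $H_1,H_2,H_3\succ0$, where, as in \cite{chen}, $H_1$ and $H_2$ are block diagonal with blocks that are multiples of $I_4$. Starting from $p^1=q^1\in\U^n$ and arbitrary $t^1,\lambda^1$, PieADMM computes
\begin{align*}
p^{k+1}&\in\arg\min_{p\in\U^n}\ \langle\nabla_ph(w^k)-\lambda^k,p\rangle+\tfrac\beta2\|p-q^k\|^2+\tfrac12\|p-p^k\|_{H_1}^2,\\
q^{k+1}&=\arg\min_q\ \mathcal L_\beta(p^{k+1},q,t^k,\lambda^k)+\tfrac12\|q-q^k\|_{H_2}^2,\\
t^{k+1}&=\arg\min_t\ h(p^{k+1},q^{k+1},t)+\tfrac12\|t-t^k\|_{H_3}^2,\\
\lambda^{k+1}&=\lambda^k-\beta(p^{k+1}-q^{k+1}).
\end{align*}
The first step normalizes each block of $\beta q^k+\lambda^k+H_1p^k-\nabla_ph(w^k)$. If block $i$ is zero, we keep $p_i^k$. We use the abbreviations
\[
x^k=(p^k,t^k),\quad \hat w^k=(p^{k+1},q^{k+1},t^k),\quad r^k=p^k-q^k,\quad e^k=\lambda^k+\nabla_qh(w^k).
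\]

\section{Convergence Analysis}\label{sec-conv}
The bound $O(1/\epsilon^2)$ allows the merit function to decrease slowly over its entire range. We show that it can decrease slowly only on a small set of values.

\subsection{First-Order Optimality Conditions}
\begin{definition}
The $k$th iterate is an $\epsilon$-stationary solution of \eqref{eq-model} if
\[
\mathcal R^k:=\max\big\{\|\Proj_{p^k}(\nabla_ph(w^k)-\lambda^k)\|,\ \|e^k\|,\ \|\nabla_th(w^k)\|,\ \|r^k\|\big\}\le\epsilon .
\]
The total number of indices $k$ with $\mathcal R^k>\epsilon$ is denoted by $\mathcal N(\epsilon)$.
\end{definition}
This is the notion used in \cite{chen}, because the distance from a tangent vector to the normal space equals its norm. The first $\epsilon$-stationary iterate has index at most $\mathcal N(\epsilon)+1$. The next definition records the hypotheses of the main theorem of \cite{chen}.

\begin{definition}
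Suppose that $\{w^k\}$ is bounded. Let $L_f,L_g$ be Lipschitz constants of $\nabla f,\nabla g$ on a set containing all $w^k$ and $\hat w^k$, and put $L^2=L_f^2+L_g^2$. Let $L_p\ge\|\nabla^2_{pp}h(w^k)\|$ and $L_q\ge\|\nabla^2_{qq}h(w^k)\|$ for all $k$. The run is \emph{admissible} if $\sigma_{\min}(H_1)>L_p$ and
\begin{equation}\label{eq-beta}
\beta>\max\left\{\frac43L_q,\ \frac{8L^2}{\sigma_{\min}(H_1)-L_p},\ \frac{8L^2+16\|H_2\|^2}{\sigma_{\min}(H_2)},\ \frac{8L_f^2}{\sigma_{\min}(H_3)}\right\}.
\end{equation}
\end{definition}

Write $(d_p,d_q,d_t)=w^{k+1}-w^k$. After substituting the multiplier update, the optimality conditions of the three subproblems read
\begin{align}
0&=\Proj_{p^{k+1}}\big(\nabla_ph(w^k)-\lambda^{k+1}+\beta d_q+H_1d_p\big),\label{eq-optp}\\
0&=\nabla_qh(\hat w^k)+\lambda^{k+1}+H_2d_q,\label{eq-optq}\\
0&=\nabla_th(w^{k+1})+H_3d_t.\label{eq-optt}
\end{align}

\subsection{Descent and Boundedness}
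Consider an admissible run. Since \eqref{eq-beta} is strict, we can fix $c\in(4,5]$ such that
\[
\nu_1=\frac{\sigma_{\min}(H_1)-L_p}{2}-\frac{cL^2}\beta>0,\qquad \nu_3=\sigma_{\min}(H_3)-\frac{2cL_f^2}\beta>0 .
\]
Let $\bar L\ge L_f$ be a Lipschitz constant of $\nabla h$ on the bounded set of all points $w^k$ and $(p^k,p^k,t^k)$. Define
\begin{gather*}
\nu=\min\{\nu_1,\nu_3,(c-4)\beta/4\},\qquad K=1+\bar L+\beta+\max_i\|H_i\|,\\
\Phi^k=\mathcal L_\beta(w^k,\lambda^k)+\frac c\beta\|e^k\|^2,\qquad \Delta=\Phi^1-F_*,\qquad \theta_k^2=\|w^{k+1}-w^k\|^2+\|r^{k+1}\|^2 .
\end{gather*}
The next two lemmas follow the pattern of \cite{chen,zhang}. Our merit function depends only on the current iterate, and we need to compare it with $F$ from both sides.

\begin{lemma}\label{lem-descent}
For an admissible run and every $k\ge1$,
\begin{gather}
\frac\beta{24}\|r^k\|^2+\frac1\beta\|e^k\|^2\le\Phi^k-F(x^k)\le\beta\|r^k\|^2+\frac8\beta\|e^k\|^2,\label{eq-sandwich}\\
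\Phi^k-\Phi^{k+1}\ge\max\Big\{\nu\theta_k^2,\ \frac\beta2\|q^{k+1}-q^k\|^2\Big\}.\label{eq-descent}
\end{gather}
\end{lemma}
\begin{proof}
Since $h$ is a convex quadratic in $q$, we have $F(x^k)=h(w^k)+\langle\nabla_qh(w^k),r^k\rangle+b$ with $0\le b\le\frac{L_q}2\|r^k\|^2\le\frac{3\beta}8\|r^k\|^2$. Hence
\[
\Phi^k-F(x^k)=-b-\langle e^k,r^k\rangle+\frac\beta2\|r^k\|^2+\frac c\beta\|e^k\|^2 .
\]
Now \eqref{eq-sandwich} follows from $|\langle e^k,r^k\rangle|\le\frac\beta{12}\|r^k\|^2+\frac3\beta\|e^k\|^2$.

Compare $p^{k+1}$ with $p^k$ in the first subproblem, and use the strong convexity of the other two. Together with the multiplier update, this gives
\begin{align}
\mathcal L_\beta(w^k,\lambda^k)-\mathcal L_\beta(w^{k+1},\lambda^{k+1})\ge{}&\frac{\sigma_{\min}(H_1)-L_p}2\|d_p\|^2+\Big(\frac\beta2+\sigma_{\min}(H_2)\Big)\|d_q\|^2\notag\\
&+\sigma_{\min}(H_3)\|d_t\|^2-\beta\|r^{k+1}\|^2.\label{eq-L}
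\end{align}
By \eqref{eq-optq},
\begin{equation}\label{eq-re}
\beta r^{k+1}=e^k+\nabla_qh(\hat w^k)-\nabla_qh(w^k)+H_2d_q,\qquad
e^{k+1}=\nabla_qf(w^{k+1})-\nabla_qf(\hat w^k)-H_2d_q .
\end{equation}
Using $(L_f+L_g)^2\le2L^2$, we obtain
\begin{align}
\beta^2\|r^{k+1}\|^2&\le4\big(\|e^k\|^2+L^2\|d_p\|^2+(L^2+\|H_2\|^2)\|d_q\|^2\big),\label{eq-r}\\
\|e^{k+1}\|^2&\le2L_f^2\|d_t\|^2+2\|H_2\|^2\|d_q\|^2.\label{eq-e}
\end{align}
In the last term of \eqref{eq-L}, write $-\beta=(c-4)\beta/4-c\beta/4$ and apply \eqref{eq-r} to the second part. Then add $\frac c\beta(\|e^k\|^2-\|e^{k+1}\|^2)$ and apply \eqref{eq-e}. Since $c(L^2+3\|H_2\|^2)\le\beta\sigma_{\min}(H_2)$, the result is
\[
\Phi^k-\Phi^{k+1}\ge\nu_1\|d_p\|^2+\frac\beta2\|d_q\|^2+\nu_3\|d_t\|^2+\frac{(c-4)\beta}4\|r^{k+1}\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-error}
For an admissible run, $\mathcal R^{k+1}\le K\theta_k$ and $\|\grad F(x^{k+1})\|\le5K\theta_k$. The intervals
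\[
I_k=[\Phi^{k+1},\ \Phi^{k+1}+\nu\theta_k^2]
\]
lie in $[F_*,\Phi^1]$ and have disjoint interiors. Every $v\in I_k$ satisfies
\begin{equation}\label{eq-gap}
0\le v-F(x^{k+1})\le\min\{\Delta,\,3K\theta_k^2\}.
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq-optp}, \eqref{eq-optt} and \eqref{eq-re}. The vector $\grad F(x^k)$ is the image of $\nabla h(p^k,p^k,t^k)$ under the linear map $(a_1,a_2,a_3)\mapsto(\Proj_{p^k}(a_1+a_2),a_3)$, whose norm is at most $\sqrt2$. Therefore
\begin{equation}\label{eq-gradF}
\|\grad F(x^k)\|\le3\mathcal R^k+\sqrt2\,\|\nabla h(p^k,p^k,t^k)-\nabla h(w^k)\|,
\end{equation}
which gives the second bound. Lemma \ref{lem-descent} gives the position of the intervals and $0\le v-F(x^{k+1})\le\Delta$. Finally, \eqref{eq-sandwich}, \eqref{eq-e} and \eqref{eq-beta} yield
\[
\Phi^{k+1}-F(x^{k+1})\le\beta\|r^{k+1}\|^2+2\sigma_{\min}(H_3)\|d_t\|^2+\sigma_{\min}(H_2)\|d_q\|^2\le2K\theta_k^2 .
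\]
Since $\nu\le K$, this proves \eqref{eq-gap}.
\end{proof}

Admissibility can be secured before the run starts. After rescaling the objective, we may suppose that $\|\Sigma_1\|,\|\Sigma_2\|\le1$. Let $A\succeq0$ be the matrix with $\|t\|_A^2=\sum_{(i,j)\in\mathcal E}\|t_j-t_i\|_{\Sigma_1}^2$. Let $a_+$ be its smallest positive eigenvalue, with $a_+=\infty$ if $A=0$.

\begin{proposition}\label{prop-param}
Let $\|\Sigma_1\|,\|\Sigma_2\|\le1$. For any measurements and any initial point, put
\[
\ell=\max_{(i,j)\in\mathcal E}\|t_{ij}\|,\qquad E=F(x^1)+\|e^1\|^2,\qquad M=16d\,(1+\ell^2+\ell\sqrt E).
\]
If $H_1,H_2,H_3$ equal $3M$ times the identity and $\beta=\max\{60M,4E\}$, then the run is admissible. With $c=5$ and $\bar L=2M$, we have
\[
\nu\ge M/3,\qquad K\le2\beta,\qquad \Delta\le E,\qquad \sup_k\|t^k\|\le\|t^1\|+\frac{\sqrt E+\ell\sqrt m}{\sqrt{a_+}} .
\]
\end{proposition}
\begin{proof}
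Let $\mathcal K$ be the convex set defined by $\|p_i\|\le1$, $\|q_i\|\le2$ for all vertices and $\|t_j-t_i\|_{\Sigma_1}\le\sqrt E+\ell$ for all edges. Fix a point of $\mathcal K$ and a direction, and let $z$ be the norm of the part of the direction that belongs to the ends of an edge. Along this direction, the translation residual $\rho$ of the edge satisfies
\[
\|\rho\|_{\Sigma_1}\le\sqrt E+3\ell,\qquad \|\rho'\|^2\le(2+5\ell^2)z^2,\qquad \|\rho''\|\le\ell z^2 .
\]
For the rotation residual, the corresponding bounds are $3$, $5z^2$ and $z^2$. We have $(\|\rho\|_\Sigma^2)''=2\|\rho'\|_\Sigma^2+2\langle\Sigma\rho,\rho''\rangle$. Summing over the edges shows that, on $\mathcal K$,
\begin{equation}\label{eq-hess}
\|\nabla^2f\|\le d(4+16\ell^2+2\ell\sqrt E)\le M,\qquad \|\nabla^2g\|\le16d\le M .
\end{equation}
Likewise $\|\nabla_{q_i}h\|\le d(2\ell(\sqrt E+3\ell)+6)\le M$. With $L_f=L_g=M$ and $L_p=L_q=2M$, condition \eqref{eq-beta} holds, and $c=5$ gives $\nu\ge M/3$.

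We prove by induction that $w^k\in\mathcal K$ and $\Phi^k\le E$. Note that $F(x^k)\le E$ implies the conditions on $t^k$ in the definition of $\mathcal K$. The claim therefore holds for $k=1$. If it holds for $k$, then \eqref{eq-sandwich} gives $\|e^k\|\le\sqrt{\beta E}\le\beta/2$. Put $A_i=\nabla^2_{q_iq_i}h(\hat w^k)\succeq0$. Block $i$ of the first identity in \eqref{eq-re} can be rewritten as
\[
\big((\beta+3M)I+A_i\big)r_i^{k+1}=e_i^k+\nabla_{q_i}h(p^{k+1},p^{k+1},t^k)-\nabla_{q_i}h(w^k)+3M(p_i^{k+1}-q_i^k).
\]
Both gradients are taken at points of $\mathcal K$, so the right side has norm at most $\beta/2+11M\le\beta$. Hence $\|r_i^{k+1}\|\le1$ and $\hat w^k\in\mathcal K$.

The proofs of \eqref{eq-descent} at step $k$ and of \eqref{eq-sandwich} at step $k+1$ use only two bounds that involve $w^{k+1}$. One is the Lipschitz bound for $\nabla_qf$ between $\hat w^k$ and $w^{k+1}$, which follows from \eqref{eq-hess} at $\hat w^k$ because $\nabla_qf$ is affine in $t$. The other is the bound on $\nabla^2_{qq}h(w^{k+1})=\nabla^2_{qq}h(\hat w^k)$. Thus $F(x^{k+1})\le\Phi^{k+1}\le\Phi^k\le E$, and $w^{k+1}\in\mathcal K$.

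It remains to bound $t^k$. Adding a vector of $\ker A$ to $t$ does not change $h$. By \eqref{eq-optt}, the projection of $t^k$ onto $\ker A$ is therefore constant. Moreover, $F(x^k)\le E$ gives $\|t^k\|_A\le\sqrt E+\ell\sqrt m$, which bounds the orthogonal component.
\end{proof}

\subsection{Iteration Complexity}
The following lemma is a version of the talweg estimate of \cite{dacunto}. We prove the form that we need, which has no genericity assumption and does not depend on the coefficients.

\begin{lemma}\label{lem-talweg}
Let $\mathcal S\subset\R^D$ be a product of $b$ spheres, each centered at the origin of its own coordinate block and of radius at most $\varrho$. Let $P$ and $\Psi$ be polynomials of degrees at most $4$ and $8$ with $\|\grad P\|^2\le\Psi$ on $\mathcal S$. For $v\in P(\mathcal S)$, put $\omega(v)=\min\{\sqrt{\Psi(z)}:z\in\mathcal S,\ P(z)=v\}$. Then
\[
\int_{P(\mathcal S)}\frac{dv}{\omega(v)}\le2\varrho D\,2^b\,7^D .
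\]
\end{lemma}
\begin{proof}
The function $\omega$ is lower semicontinuous, hence measurable. Let $c_1=\dots=c_b=0$ be the quadratic equations of $\mathcal S$. On the $(D+1)$-dimensional manifold $\mathcal S\times\R\times\R^b$, consider the map
\[
\Theta(z,\mu,\eta)=\mu\nabla P(z)+\sum_{i=1}^b\eta_i\nabla c_i(z)-\nabla\Psi(z)\in\R^D .
\]
By (T1), it has arbitrarily small regular values $a\ne0$. For such a value, $\Gamma=\Theta^{-1}(a)$ is a one-dimensional manifold or is empty.

Let $y$ be a regular value of the coordinate $z_j$ on $\Gamma$. Every point of $\Gamma$ with $z_j=y$ solves the square system
\[
c_1=\dots=c_b=0,\qquad \Theta=a,\qquad z_j=y,
\]
and the Jacobian there is invertible. By (T2), there are at most $2^b7^D$ such points. Since $|z_j|\le\varrho$, (T1) and (T3) give
\begin{equation}\label{eq-length}
\int_\Gamma\|dz\|\le\sum_{j=1}^D\int_\Gamma|dz_j|\le2\varrho D\,2^b7^D .
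\end{equation}

Now let $v\in P(\mathcal S)$ be a regular value of $P$ on $\mathcal S$, and let $z$ minimize $\Psi+\langle a,\cdot\rangle$ on $\mathcal S\cap\{P=v\}$. By the Lagrange multiplier rule, $(z,\mu,\eta)\in\Gamma$ for some $\mu,\eta$. By minimality, $\Psi(z)\le\omega(v)^2+\zeta$, where $\zeta=\|a\|\operatorname{diam}\mathcal S$. Along $\Gamma$ we have $|dP|\le\sqrt\Psi\,\|dz\|$. Hence (T1) and (T3) give
\[
\int_{P(\mathcal S)}\frac{dv}{\sqrt{\omega(v)^2+2\zeta}}\le\int_\Gamma\frac{|dP|}{\sqrt{\Psi+\zeta}}\le\int_\Gamma\|dz\| .
\]
Use \eqref{eq-length}, let $a\to0$, and apply Fatou's lemma.
\end{proof}

We can now prove the main theorem. The merit function is not a value of $F$ at a feasible point, so we introduce one extra variable to absorb the difference.

\begin{theorem}\label{thm-main}
Consider an admissible run of PieADMM, and put $\varrho=1+\sqrt\Delta+\sup_k\|t^k\|$. Then $(w^k,\lambda^k)$ converges to a stationary point of \eqref{eq-model} with its multiplier, and
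\begin{equation}\label{eq-sum}
\sum_{k\ge2}\mathcal R^k\le2^{21n+15}\,\frac{\varrho K^2}\nu .
\end{equation}
For every $\epsilon>0$,
\begin{equation}\label{eq-main}
\mathcal N(\epsilon)\le1+\frac{K^2}\nu\min\left\{\frac\Delta{\epsilon^2},\ \frac{2^{21n+15}\varrho}\epsilon\right\}.
\end{equation}
With the parameters of Proposition \ref{prop-param}, these conclusions hold for all measurements and all initial points.
\end{theorem}
\begin{proof}
Introduce two real variables $s,s'$, and let
\begin{gather*}
\mathcal S=\U^n\times\{(t,s,s'):\|t\|^2+s^2+s'^2=\varrho^2\},\qquad P=F(p,t)+s^2,\\
\Psi=\sum_{i=1}^n\|\im(p_i^*\nabla_{p_i}F)\|^2+\|\nabla_tF\|^2+4s^2 .
\end{gather*}
The degrees of $P$ and $\Psi$ are at most $4$ and $8$. By \eqref{eq-proj}, on $\mathcal S$ we have $\Psi=\|\grad F(p,t)\|^2+4s^2\ge\|\grad P\|^2$. Apply Lemma \ref{lem-talweg} with $b=n+1$ and $D=7n+2\le9n$. Since $2\cdot7^7<0.79\cdot2^{21}$ and $n(0.79)^n<2$, we get
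\[
\int_{P(\mathcal S)}\frac{dv}{\omega(v)}\le1764\,n\varrho\,(2\cdot7^7)^n\le2^{21n+12}\varrho .
\]

Let $v\in I_k$ and $s=\sqrt{v-F(x^{k+1})}$. By \eqref{eq-gap}, $\|t^{k+1}\|^2+s^2\le\varrho^2$. Thus $(x^{k+1},s,s')\in\mathcal S$ for a suitable $s'$, and $P=v$ at this point. Lemma \ref{lem-error} gives
\[
\omega(v)^2\le25K^2\theta_k^2+12K\theta_k^2\le49K^2\theta_k^2 .
\]
The interval $I_k$ has length $\nu\theta_k^2$, so $\int_{I_k}dv/\omega(v)\ge\nu\theta_k/(7K)$. These intervals have disjoint interiors. Summing over $k$, we obtain
\[
\sum_{k\ge1}\theta_k\le2^{21n+15}\,\frac{\varrho K}\nu .
\]
Since $\mathcal R^{k+1}\le K\theta_k$, this proves \eqref{eq-sum} and the second bound in \eqref{eq-main}. The first bound follows from $\nu\sum_k\theta_k^2\le\Delta$. Finally, $\|w^{k+1}-w^k\|\le\theta_k$ and $\|\lambda^{k+1}-\lambda^k\|\le\beta\theta_k$. Hence the sequence converges, and the residual of its limit is zero.
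\end{proof}

\subsection{Iteration Complexity under Random Noise}
In the generative model of \cite{chen}, the translation noise is Gaussian and the rotation noise is von Mises-Fisher. The measurements then have a density on $(\U\times\R^3)^m$. In this subsection $\mathcal G$ is connected and the weights are isotropic:
\begin{equation}\label{eq-iso}
\Sigma_1=\operatorname{diag}(\tau_0,\tau I_3),\qquad \Sigma_2=\kappa I_4,\qquad \tau_0\ge0,\quad \tau,\kappa>0 .
\end{equation}
A common rigid motion of all poses is an isometry of $\mathcal M$ and preserves $F$. It can be used to move any point to $\mathcal M_0=\{x\in\mathcal M:p_1=1,\ t_1=0\}$.

\begin{lemma}\label{lem-morse}
For almost all measurements, every critical point of $F|_{\mathcal M_0}$ is nondegenerate.
\end{lemma}
\begin{proof}
For an edge $e=(i,j)$, put $y_e=p_iq_{ij}p_j^*$ and $s_e=R(p_i)t_{ij}$. For fixed $x$, the map from the measurements to $(y,s)$ is a diffeomorphism. Define $(Bt)_e=t_j-t_i$ on vectors with $t_1=0$. Then
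\[
F=\tau\|Bt-s\|^2+2\kappa\sum_e(1-\re y_e).
\]
For $i\ge2$, differentiate in $t_i$ and along $p_i\mapsto\exp(\xi_i)p_i$ with $\xi_i\in\R^3$. The critical points on $\mathcal M_0$ are the zeros of
\[
J=\big(2\tau B^\top(Bt-s),\ -2\kappa B^\top\im y+Q(t,s)\big),
\]
where $Q$ is a homogeneous quadratic map. Fix a spanning tree $\mathcal T$. The rows of $B$ that belong to $\mathcal T$ form an invertible matrix.

First consider the zeros of $J$ with $\re y_e=0$ for some $e\in\mathcal T$. At any zero, $t=(B^\top B)^{-1}B^\top s$. The second equation then expresses $\im y_e$, for $e\in\mathcal T$, as a polynomial $v_e$ in
\[
\big(s,(y_{e'})_{e'\notin\mathcal T}\big)\in\R^{3m}\times\U^{m-n+1}.
\]
This polynomial vanishes when $s=0$ and all $y_{e'}=1$. So $\|v_e\|=1$ defines a proper algebraic subset of a connected analytic manifold of dimension $6m-3(n-1)$. The zeros under consideration are determined, up to the signs of the real parts on $\mathcal T$, by a point of such a subset and by $p_2,\dots,p_n$. By (T4), they form a set of dimension at most $6m-1$. The corresponding measurements form a null set.

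On the open set where $\re y_e\ne0$ for all $e\in\mathcal T$, the map $J$ is a submersion. Indeed, varying $s$ changes its first component in any direction. Varying the $y_e$ with $e\in\mathcal T$ fixes the first component and changes the second in any direction, because $\im:\U\to\R^3$ is a local diffeomorphism at these $y_e$. By (T1), for almost all measurements the derivative of $J$ in $x$ is invertible at all zeros in this open set.
\end{proof}

\begin{theorem}\label{thm-log}
Let $\mathcal G$ be connected, let \eqref{eq-iso} hold, and let the measurements have a density. With probability one, every admissible run converges R-linearly and satisfies
\[
\mathcal N(\epsilon)\le1+C\log(1+\Delta/\epsilon^2)\qquad\text{for all }\epsilon>0 .
\]
The constant $C$ depends only on the instance and on $K,\nu,\varrho$. The initial point and the parameters may depend on the measurements.
\end{theorem}
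\begin{proof}
Fix measurements as in Lemma \ref{lem-morse}. Rigid motions move all $x^k$ into the compact set $\{x\in\mathcal M_0:\max_i\|t_i\|\le2\varrho\}$, which contains finitely many critical points. Let $Z$ consist of their values and of $0$. On this compact set,
\[
\dist(F(x),Z)\le C'\|\grad F(x)\|^2
\]
for some $C'$. This holds near the critical points by nondegeneracy and elsewhere by compactness. Both sides are invariant under rigid motions, so it also holds at every $x^k$. By Lemma \ref{lem-error}, $\dist(v,Z)\le C''\theta_k^2$ on $I_k$, where $C''=25C'K^2+3K$.

If $\mathcal R^{k+1}>\epsilon$, then $\epsilon<K\theta_k$, and hence
\[
\int_{I_k}\frac{dv}{\dist(v,Z)+\epsilon^2}\ge\frac\nu{C''+K^2}.
\]
The integral of the same function over $[F_*,\Phi^1]$ is at most $2|Z|\log(1+\Delta/\epsilon^2)$. This proves the bound on $\mathcal N(\epsilon)$.

Since $\theta_k\to0$, the limit $\Phi^\infty$ lies in $Z$. For large $k$ we therefore have $\Phi^{k+1}-\Phi^\infty\le(C''/\nu)(\Phi^k-\Phi^{k+1})$. Thus $\Phi^k-\Phi^\infty$ decays geometrically, and by \eqref{eq-descent} so does $\theta_k$.
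\end{proof}

\section{Lower Bound}\label{sec-lower}
We construct pose graphs that behave like a train of gears. The objective can decrease substantially only if the first gear turns, and the last gear must then turn exponentially many times.

\subsection{Planar instances}
\begin{lemma}\label{lem-real}
Let $W(p)=\sum_l\|\sum_ip_ic_{li}\|^2$ with $c_{li}\in\mathbb C$. Suppose that $A_{ij}=\sum_lc_{lj}\bar c_{li}$ satisfies $|A_{ij}|\le2$ for all $i<j$. Join $i$ and $j$ by both directed edges whenever they occur in a common term. Then there are complex measurements $q_{ij}$ such that, with $t_{ij}=0$ and $\Sigma_1=\Sigma_2=I_4$, the difference $F(p,0)-W(p)$ is constant on $\U^n$.
\end{lemma}
\begin{proof}
Up to a constant, $W=2\sum_{i<j}\langle p_i,p_jA_{ij}\rangle$. Write $-A_{ij}=\mu+\mu'$ with unit complex numbers $\mu,\mu'$, and set $q_{ji}=\mu$ and $q_{ij}=\bar\mu'$. The two edges contribute $4-2\langle p_i,p_j(\mu+\mu')\rangle$ to $F$.
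\end{proof}

\subsection{An angle tripler}
Let $a_0=0$, $a_1=1/2$, $a_2=\ii/2$, and $b_s(z)=(z-a_s)/(1-\bar a_sz)$ for $s=0,1,2$. These are automorphisms of the unit disk. Write $b_s(\exp(\ii\sigma))=\exp(\ii B_s(\sigma))$ with $B_s$ smooth and $B_0(\sigma)=\sigma$. Then
\[
B_s(\sigma+2\pi)=B_s(\sigma)+2\pi,\qquad B_s'(\sigma)=\frac{1-|a_s|^2}{|\exp(\ii\sigma)-a_s|^2}\in[1/3,3].
\]
For $s<s'$, the automorphism $b_{s'}\circ b_s^{-1}$ has the form $x\mapsto\zeta(x-\gamma)/(1-\bar\gamma x)$, where $|\zeta|=1$ and $\gamma=b_s(a_{s'})\ne0$ depend on $s,s'$. Therefore
\begin{equation}\label{eq-mobius}
\zeta\gamma-\zeta b_s+b_{s'}-\bar\gamma\,b_sb_{s'}=0 .
\end{equation}

The tripler has the $16$ vertices $v=(v_0,v_1,v_2)\in\{-1,0,1,2\}\times\{0,1\}^2$, which form a row of three unit cubes. Its inputs are $(0,0,0)$ and $(1,0,0)$. Its outputs are $(-1,0,0)$ and $(2,0,0)$. Let $\mathsf e_0,\mathsf e_1,\mathsf e_2$ be the coordinate vectors. To the square face with lowest corner $v$ and directions $s<s'$, attach the linear form
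\[
\Lambda(z)=\zeta\gamma z_v-\zeta z_{v+\mathsf e_s}+z_{v+\mathsf e_{s'}}-\bar\gamma z_{v+\mathsf e_s+\mathsf e_{s'}} .
\]
Let $z_v=\exp(\ii\varphi_v)$, and let $\alpha$ and $\alpha+\sigma$ be the phases of the inputs. Define $u_v$ by
\begin{equation}\label{eq-coord}
\varphi_v=\alpha+v_0B_0(\sigma)+v_1B_1(\sigma)+v_2B_2(\sigma)+u_v .
\end{equation}
Then $u$ vanishes at the inputs, and we regard it as a vector in $\R^{14}$. When $u=0$, the phases of the outputs differ by $3\sigma$. The energy
\[
G(\sigma,u)=\frac12\sum_{\text{faces}}|\Lambda(z)|^2
\]
does not depend on $\alpha$ and is $2\pi$-periodic in $\sigma$.

\begin{lemma}\label{lem-gear}
There are absolute constants $\mu_0,C_0>0$ and $\rho_0\in(0,1/2]$ such that, for all $\sigma$ and $\|u\|\le\rho_0$,
\[
G\ge\mu_0\|u\|^2,\qquad \|\nabla_uG\|\ge\mu_0\|u\|,\qquad |\partial_\sigma G|\le C_0\|u\|^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq-mobius}, every form vanishes when $u=0$. So $G(\sigma,0)=0$ and $\nabla_uG(\sigma,0)=0$ for all $\sigma$. By Taylor's formula and periodicity, it suffices to show that $\nabla_u^2G(\sigma,0)\succ0$. In other words, let $\xi$ be a real variation of the phases that vanishes at the inputs and annihilates the derivative of every form. We must show that $\xi=0$.

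Up to a unit factor, the derivative of a form is
\[
\zeta\gamma\,\xi_v-\zeta b_s\,\xi_{v+\mathsf e_s}+b_{s'}\,\xi_{v+\mathsf e_{s'}}-\bar\gamma b_sb_{s'}\,\xi_{v+\mathsf e_s+\mathsf e_{s'}},
\]
where $b_s,b_{s'}$ are evaluated at $\exp(\ii\sigma)$. Call the pair $(s,s')$ good if $b_s/\gamma\notin\R$. In that case this map from $\R^4$ to $\mathbb C$ has rank two. Its kernel is then spanned by $(1,1,1,1)$ and $(0,B_s',B_{s'}',B_s'+B_{s'}')$, which arise from varying $\alpha$ and $\sigma$. Define the speed of a cube edge $\{v,v+\mathsf e_s\}$ as $(\xi_{v+\mathsf e_s}-\xi_v)/B_s'(\sigma)$. It follows that the four edges of a face with a good pair of directions have the same speed.

The map $b_s$ sends the hyperbolic geodesic through $a_s$ and $a_{s'}$ to the diameter through $\gamma$. Hence $(s,s')$ fails to be good only when $\exp(\ii\sigma)$ is an endpoint of this geodesic. The three geodesics are distinct, and any two of them meet inside the disk, so no two share an endpoint. Thus at least two pairs are good for every $\sigma$.

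In each cube, the four faces belonging to two good pairs form a band that contains all twelve edges, and consecutive faces of the band share an edge. Adjacent cubes also share edges. So all edges have the same speed. The edge joining the inputs has speed zero, and therefore $\xi=0$.
\end{proof}

\subsection{Worst-case complexity}
\begin{theorem}\label{thm-lower}
There are absolute constants $c_0,\epsilon_0>0$ with the following property. For every $n\ge2$ and $0<\epsilon\le\epsilon_0$, there is an instance with at most $n$ poses, $d\le30$, $\Sigma_1=\Sigma_2=I_4$ and $t_{ij}=0$, together with an initial point with $t^1=0$, $e^1=0$ and $\Delta\le1$, such that in every admissible run
\[
\mathcal R^k\le\epsilon\quad\Longrightarrow\quad k\ge c_0\min\left\{\frac1{\epsilon^2},\ \frac{3^{n/14}}\epsilon\right\}.
\]
\end{theorem}
\begin{proof}
Let $N\ge0$ be the largest integer such that $14N+2\le n$ and $Y:=3^N\epsilon\le\epsilon_0$. Put $\delta=4C_1Y$, where $C_1$ is the absolute constant in \eqref{eq-rec} below. That constant does not depend on $\delta$ or $\epsilon_0$, so we can make $Y$ and $\delta$ as small as needed by choosing $\epsilon_0$.

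\emph{Step 1: the instance.} Take triplers $0,\dots,N-1$, and identify the outputs of each with the inputs of the next, in the listed order. This gives $14N+2$ vertices; for $N=0$ there are only the two inputs. Let $\alpha_l,\sigma_l,u^l$ be the coordinates \eqref{eq-coord} of tripler $l$, and let $\alpha_N$ and $\alpha_N+\sigma_N$ be the phases of the last outputs. If $u_-^l,u_+^l$ denote the entries of $u^l$ at the two outputs, then
\begin{equation}\label{eq-chain}
\alpha_{l+1}=\alpha_l-\sigma_l+u_-^l,\qquad \sigma_{l+1}=3\sigma_l+u_+^l-u_-^l .
\end{equation}
Thus $(\alpha_0,\sigma_0,u^0,\dots,u^{N-1})$ are global coordinates for the phase vector $\varphi\in\R^{14N+2}$. Let
\[
W=\delta(1-\sin\sigma_0)+\sum_{l=0}^{N-1}G(\sigma_l,u^l).
\]
The first term equals $\frac\delta2|z'-\ii z|^2$, where $z,z'$ are the first two inputs. Writing all coefficients on the right extends $W$ to a sum of squares on quaternions, as in Lemma \ref{lem-real}. The coefficients of the forms have modulus at most one, and two vertices share at most three faces. Hence $|A_{ij}|\le3/2+\delta/2\le2$, and the lemma provides an instance. A vertex shares a face with at most $9$ others in a tripler, and an output with $6$. So $d\le2(9+6)=30$.

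Start from the phase vector $\varphi^1$ whose coordinates $\alpha_0,\sigma_0,u^l$ are all zero, with $t^1=0$ and $\lambda^1=-\nabla_qh(w^1)$. Then $\Phi^1=F(x^1)$ and $W(p^1)=\delta$. Since $W\ge0$, we have $\Delta\le\delta$. Lemma \ref{lem-descent} gives $F(x^k)\le F(x^1)$ for all $k$.

\emph{Step 2: the iterates move slowly.} Here $f$ depends only on $t$, so $t^k=0$ and $W(p^k)\le\delta$. Each term of $g$ equals $\|p_j\|^2\|q_i\|^2-2\langle p_j,q_iq_{ij}\rangle+1$. The updates therefore keep $p^k,q^k,\lambda^k$ complex. The same formula shows that $L_q\ge2$, so $\beta>2$. By Lemma \ref{lem-descent},
\[
\sum_k\|q^{k+1}-q^k\|^2\le\delta,\qquad \|r^k\|^2\le12\delta .
\]
For small $\delta$, all entries have modulus in $[1/2,2]$ on the segments $[q^k,q^{k+1}]$ and $[q^k,p^k]$. Continue the phases from $\varphi^1$ along the polygon $q^1,\dots,q^k,p^k$, and call the resulting phase vector $\varphi^k$. Along each segment, the phases change by at most twice its length. By the Cauchy-Schwarz inequality,
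\begin{equation}\label{eq-slow}
\|\varphi^{k+1}-\varphi^k\|\le16\sqrt\delta,\qquad \|\varphi^k-\varphi^1\|\le9\sqrt{k\delta}.
\end{equation}

We claim that $\|u^l\|\le\sqrt{\delta/\mu_0}\le\rho_0/2$ for all $l$ at every $\varphi^k$. This holds for $k=1$. By \eqref{eq-coord}, each $u^l$ is a Lipschitz function of $\varphi$ with an absolute constant. If the claim holds at $\varphi^k$ and $\delta$ is small, then \eqref{eq-slow} gives $\|u^l\|\le\rho_0$ at $\varphi^{k+1}$. There Lemma \ref{lem-gear} yields $\mu_0\|u^l\|^2\le W\le\delta$, which proves the claim.

\emph{Step 3: stationary iterates are far from the start.} Suppose that $\mathcal R^k\le\epsilon$. By \eqref{eq-gradF} and the bound $\|\nabla^2g\|\le16d$ in \eqref{eq-hess},
\[
\|\nabla_\varphi W(\varphi^k)\|\le\|\grad F(x^k)\|\le700\epsilon .
\]
In our global coordinates, \eqref{eq-chain} shows that the derivatives of $\alpha_j$ and $\sigma_j$ in $u^l$ have norm at most $3^{j-l}$ for $j>l$, and vanish for $j\le l$. Their derivatives in $\sigma_0$ have modulus at most $3^j$. By \eqref{eq-coord} and a geometric sum, the derivatives of $\varphi$ in $u^l$ and $\sigma_0$ have norms $O(3^{N-l})$ and $O(3^N)$, with absolute constants. So the left sides of
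\begin{align*}
\nabla_{u^l}W&=\nabla_uG(\sigma_l,u^l)+\sum_{j>l}\partial_\sigma G(\sigma_j,u^j)\,\nabla_{u^l}\sigma_j,\\
\partial_{\sigma_0}W&=-\delta\cos\sigma_0+\sum_{j\ge0}3^j\,\partial_\sigma G(\sigma_j,u^j)
\end{align*}
are $O(3^{-l}Y)$ and $O(Y)$ at $\varphi^k$. Put $y_l=3^l\|u^l\|$. By Lemma \ref{lem-gear}, there is an absolute constant $C_1$ such that
\begin{equation}\label{eq-rec}
y_l\le C_1\Big(Y+\sum_{j>l}3^{-j}y_j^2\Big),\qquad
\delta|\cos\sigma_0|\le C_1\Big(Y+\sum_{j\ge0}3^{-j}y_j^2\Big).
\end{equation}
We may assume that $6C_1^2Y\le1$, so that $\sum_{j\ge0}3^{-j}(2C_1Y)^2\le Y$. Downward induction on $l$ gives $y_l\le2C_1Y$ for all $l$. Then $\delta|\cos\sigma_0|\le2C_1Y=\delta/2$, and hence $|\sigma_0|\ge\pi/3$. By \eqref{eq-chain},
\[
3^{-N}|\sigma_N|\ge\frac\pi3-2\rho_0\sum_{l\ge0}3^{-l-1}\ge\frac12 .
\]

\emph{Step 4: conclusion.} The quantity $\sigma_N$ is a difference of two phases and vanishes at $\varphi^1$. By \eqref{eq-slow}, $3^N/2\le13\sqrt{k\delta}$. Therefore
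\[
k\ge\frac{9^N}{676\,\delta}=\frac{3^N}{2704\,C_1\epsilon}.
\]
By the maximality of $N$, either $3^N>\epsilon_0/(3\epsilon)$ or $N>(n-16)/14$. This proves the theorem.
\end{proof}

To compare the two bounds, consider all instances with at most $n$ poses, $d\le30$, $\Sigma_1=\Sigma_2=I_4$ and $\|t_{ij}\|\le1$, and all initial points with $\max_i\|t_i^1\|\le n$ and $e^1=0$. Run PieADMM with the parameters of Proposition \ref{prop-param}. Let $T(n,\epsilon)$ be the largest possible index of the first $\epsilon$-stationary iterate.

\begin{corollary}
There is an absolute constant $C$ such that, for $n\ge2$ and $0<\epsilon\le\epsilon_0$,
\[
c_0\min\left\{\frac1{\epsilon^2},\frac{3^{n/14}}\epsilon\right\}\le T(n,\epsilon)\le n^C\min\left\{\frac1{\epsilon^2},\frac{2^{21n}}\epsilon\right\}.
\]
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm-lower}. For the upper bound, $A$ consists of three copies of a graph Laplacian, so $a_+\ge n^{-2}$. By Proposition \ref{prop-param}, $\nu\ge1$, and $K,\Delta,\varrho$ are bounded by polynomials in $n$. Now apply Theorem \ref{thm-main}.
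\end{proof}

\begin{remark}
Take $\epsilon=\epsilon_03^{-n/14}$. Then any bound $T(n,\epsilon)\le C(n)\epsilon^{-a}$ with $a<2$ must have $C(n)=\Omega(3^{(2-a)n/14})$. Letting $\epsilon\to0$ with $n$ fixed shows that no such bound holds with $a<1$.
\end{remark}

\section{Conclusions}
For a fixed number of poses, the worst-case iteration complexity of PieADMM has order $1/\epsilon$, and explicit parameters achieve this order without a boundedness assumption. The order $1/\epsilon^2$ is attained once the number of poses is a sufficiently large multiple of $\log(1/\epsilon)$. Under isotropic random noise the complexity is almost surely logarithmic, with a constant that we have not made explicit. Our hard instances use finely tuned, inconsistent measurements. It remains open whether random noise gives an exponent below two with a constant that is polynomial in $n$.

\end{document}
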